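# Estimating the number of superimposed sinusoids from fewer samples than sinusoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model order selection algorithms are designed for records with more samples than sinusoids. We determine how accurately the sinusoids can be counted when the opposite holds. Let $\nu$ sinusoids with independent uniform frequencies and phases be observed at $N$ points, in Gaussian noise of known level and at most comparable power. Let the amplitudes lie in a known range whose endpoints have ratio $\mathfrak u$. If $N^{1+1/(2m)}\ll\nu\ll N^{1+1/(2m-2)}$, the best factor within which any algorithm can estimate $\nu$ is exactly $\frac{(\mathfrak u+1)^m+(\mathfrak u-1)^m}{(\mathfrak u+1)^m-(\mathfrak u-1)^m}$. It is attained in $O(N\log N)$ operations without estimating any frequency. For equal amplitudes of unknown size, the threshold for consistent counting is $\nu\asymp N^{3/2}$, or $\nu\asymp N^{5/4}$ if the noise level is unknown. The converses follow from an asymptotically exact formula for the minimum error probability. The same limits hold when the frequency densities and the noise spectrum are unknown Lipschitz functions.**

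***Index Terms*—model order selection, sinusoids in noise, minimum error probability, amplitudes unevenness, blind estimation, cumulants.**

## I. Introduction

This paper asks how many superimposed sinusoids can be counted from a record of $N$ samples. Counting sinusoids is a standard model order selection (MOS) problem in radar, sonar, astronomy and spectral analysis [1], [2].

Most MOS algorithms maximize a penalized likelihood. Examples are the rules of Quinn [3], Djurić [4], Nadler and Kontorovich [5], and Kharin [2]. Resolution limits for the count are given in [6], and the detection of a growing number of separated sinusoids is studied in [7]. In all these works the sinusoids are fewer than the samples. A likelihood fit requires this, since $\lfloor N/2\rfloor+1$ sinusoids interpolate any $N$ real samples. Sparse arrays can count more sources than sensors [8], but they use many snapshots.

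Much more crowded spectra occur in practice. The Galactic foreground of the LISA detector is expected to contain $10^7$ to $10^8$ nearly monochromatic signals [9]. The non-Gaussianity of such a sum has long been known to carry information about the number of its terms [10]. It is used to count faint astronomical sources [11], [12] and ultrasound scatterers [13], and to analyze gravitational-wave backgrounds [14]. Counting by cumulants is therefore an old idea. We know of no earlier result that says how far it can go, or whether another algorithm could do better.

Three questions raised in [2] led to this work. Which algorithm minimizes the error probability? When can blind frequency values replace maximum likelihood estimates? What limit does the *amplitudes unevenness* $\mathfrak u$, the ratio of the largest amplitude to the smallest, impose? We answer all three for crowded spectra with random frequencies and phases.

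The main result, Theorem 5, takes the following form when the noise level is known and the noise power is at most comparable to the signal power. For every integer $m\ge1$, the best achievable approximation factor is

$$\frac{(\mathfrak u+1)^m+(\mathfrak u-1)^m}{(\mathfrak u+1)^m-(\mathfrak u-1)^m}\qquad\text{if}\qquad N^{1+\frac1{2m}}\ll\nu\ll N^{1+\frac1{2m-2}},\tag{1}$$

with no upper restriction for $m=1$. A blind algorithm attains it. In particular, for any fixed unevenness, $\nu$ sinusoids can be counted to within one percent from $\nu^{1-c}$ samples, for some $c=c(\mathfrak u)>0$.

The duality between polynomial approximation and moment matching that we use comes from [15]. It was developed for counting distinct elements in [16]–[18], and for counting nonzero Gaussian means in [19]. Those arguments rely on independent observations. Here the frequencies are off the grid, all Fourier bins are dependent, and there may be no noise at all. We therefore prove a total variation comparison in dimension $N$. Its ingredients have precedents: integration by parts for Edgeworth expansions in fixed dimension [20], vector-field bounds on Fisher information [21], and the distribution of derivatives among independent summands [22].

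Section II states the problem, and Section III defines the algorithms. Section IV finds the minimum error probability and treats equal amplitudes. Section V concerns robustness. Section VI proves the main result, and Section VII illustrates it. The longer proofs are in the appendices.

## II. Problem Formulation

The observed data are

$$x(t)=\sum_{i=1}^{\nu}a_i\cos(\omega_it-\varphi_i)+\sigma n(t),\qquad t=1,\dots,N.\tag{2}$$

The $n(t)$ are standard Gaussian, the $\omega_i$ and $\varphi_i$ are uniform on $[0,2\pi)$, and all these variables are independent. The amplitudes are deterministic and unknown. Let $b_i=a_i^2/2$, and choose the unit of power so that $1\le b_i\le U=\mathfrak u^2$, where $\mathfrak u$ is fixed.

We call $\Theta=(\nu,b_1,\dots,b_\nu,\sigma)$ a *configuration*. Both $\nu=0$ and $\sigma=0$ are allowed. Define

$$P_1=V=\sigma^2+\sum_ib_i,\qquad P_j=\sum_ib_i^j\quad(j\ge2),\qquad L=V/N.\tag{3}$$

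Thus $L$ measures the power per Fourier bin in units of the weakest admissible sinusoid. A sequence of configurations is *crowded* if $L\ge N^\epsilon$ for some fixed $\epsilon>0$. This includes $\nu\ge N^{1+\epsilon}$ at any signal-to-noise ratio. It also includes fewer sinusoids lying far below the noise floor.

The exact order cannot be recovered in a crowded sequence, as Theorem 2 will show. We therefore measure performance by

$$p_e(Q)=\Pr\big(\hat\nu\notin[\nu/Q,\;Q\nu]\big),\qquad Q>1.\tag{4}$$

All limits are taken as $N\to\infty$, and $A\ll B$ means $A/B\to0$. Constants $C,c$ may depend on $U$, $\epsilon$ and fixed integer orders. Statements proved for every sequence of configurations hold uniformly, and we use them in that form.

A *random unit sinusoid* is the vector $y(t)=\sqrt2\cos(\omega t-\varphi)$ with independent uniform $\omega,\varphi$. It has the same law as $-y$, and $\mathrm Eyy^T=I$, $\|y\|^2\le2N$. Model (2) reads $x=\sum_i\sqrt{b_i}\,y_i+\sigma n$.

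## III. Algorithms Design

Let $Z(\lambda)=N^{-1}\sum_tx(t)e^{-\mathrm i\lambda t}$, and let $y$ be a random unit sinusoid independent of the data. Define

$$\hat M_j=\mathrm E_y\Big(\frac{\langle y,x\rangle}N\Big)^{2j}=2^{-j}\binom{2j}{j}\frac1{2\pi}\int_0^{2\pi}|Z(\lambda)|^{2j}\,d\lambda.\tag{5}$$

The integral equals the average over any uniform grid of at least $jN$ points. One zero-padded FFT therefore gives $\hat M_1,\dots,\hat M_m$. The grid does not depend on the data, so these statistics are blind in the sense of [2].

Pass to cumulants by the formal identity

$$\sum_{j\ge1}\hat K_j\frac{\theta^{2j}}{(2j)!}=\ln\Big(1+\sum_{j\ge1}\hat M_j\frac{\theta^{2j}}{(2j)!}\Big).\tag{6}$$

For example, $\hat K_1=\hat M_1$ and $\hat K_2=\hat M_2-3\hat M_1^2$. With $D(\theta)=N^{-1}\sum_te^{\mathrm i\theta t}$, put

$$\mu_j=2^{1-2j}\binom{2j}{j}\frac1{2\pi}\int_0^{2\pi}|D(\theta)|^{2j}\,d\theta,\qquad\hat P_j=\hat K_j/\mu_j.\tag{7}$$

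Here $\mu_1=1/N$, $\mu_2\sim1/(2N)$, and $\mu_j\asymp1/N$ for every $j$.

For equal amplitudes we use

$$\hat\nu=(\hat P_1-\sigma^2)^2/\hat P_2\quad(\sigma\text{ known}),\qquad\hat\nu=\hat P_2^3/\hat P_3^2\quad(\sigma\text{ unknown}).\tag{8}$$

Neither formula needs the common amplitude.

For uneven amplitudes, set $k=1$ if $\sigma$ is known and $k=2$ otherwise. For $m\ge k$ define

$$e_{k,m}=\min_{c_k,\dots,c_m}\ \max_{1\le b\le U}\Big|1-\sum_{j=k}^mc_jb^j\Big|,\qquad Q_{k,m}=\sqrt{\frac{1+e_{k,m}}{1-e_{k,m}}}.\tag{9}$$

With the minimizing coefficients, the algorithm is

$$\hat\nu=(1-e_{k,m}^2)^{-1/2}\sum_{j=k}^mc_j\big(\hat P_j-\sigma^2\mathbf 1_{j=1}\big).\tag{10}$$

For $U>1$ we have $1<Q_{k,m}\le U$, and $Q_{k,m}\to1$ as $m\to\infty$ by the Weierstrass theorem.

## IV. Consistency and Performance Analysis

### A. Properties of the blind statistics

Put

$$s_j^2=(2j)!\,L^{2j}/\mu_j.\tag{11}$$

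Then $s_j\asymp\sqrt N\,L^j$ and $s_2\sim\sqrt{48N}\,L^2$.

**Theorem 1.** *1) For every sequence of configurations and every fixed $j$,*
$$\hat P_j-P_j=O_{\Pr}\big(\sqrt N(1+L)^j\ln^CN\big).$$
*2) For a crowded sequence and fixed $J$, the vector $\big((\hat P_j-P_j)/s_j\big)_{j\le J}$ converges in law to $\mathcal N(0,I_J)$.*

*Proof:* See Appendix B-A. ∎

### B. Minimum error probability

Consider deciding between two equally likely configurations $\Theta$ and $\Theta'$. The minimum error probability over all algorithms is $p_e^{\min}=(1-\mathrm{TV})/2$, where TV is the total variation distance between the two laws of $x$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $L\ge N^\epsilon$, fix an integer $J>1/\epsilon$, and put*

$$d^2=\sum_{j=1}^J\frac{(P_j'-P_j)^2}{s_j^2}.\tag{12}$$

*If $d\to d_0<\infty$, then $p_e^{\min}\to\Phi(-d_0/2)$. The limit is attained by choosing the configuration whose vector $(P_j)_{j\le J}$ is nearer to $(\hat P_j)_{j\le J}$ in the metric (12).*

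*Proof:* See Appendix B-B. ∎

Thus finitely many periodogram cumulants are asymptotically as good as the exact likelihood ratio, in which all frequencies and phases are integrated out. Estimating the frequencies gains nothing.

### C. Consistency for equal amplitudes

**Theorem 3.** *Let all amplitudes equal one unknown value, taken to give $b_i=1$. Let $\sigma^2=O(\nu)$ and $\nu\ge N^{1+\epsilon}$.*

*1) Let $\sigma$ be known. If $\nu\ll N^{3/2}$, algorithm (8) satisfies $(\hat\nu-\nu)/s_2\Rightarrow\mathcal N(0,1)$ and $\hat\nu/\nu\to1$ in probability. If $\nu\gg N^{3/2}$, no algorithm estimates $\nu$ within any constant factor.*

*2) Let $\sigma$ be unknown. If $\nu\ll N^{5/4}$, algorithm (8) satisfies $\hat\nu/\nu\to1$ in probability. If $\nu\gg N^{5/4}$, no algorithm estimates $\nu$ within any constant factor.*

*3) If $\sigma=0$ and $N^{3/2}/\nu\to\beta<\infty$, the minimum error probability for distinguishing $x$ from white Gaussian noise of the same power tends to $\Phi\big(-\beta/(8\sqrt3)\big)$.*

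*Proof:* We have $P_1-\sigma^2=P_2=P_3=\nu$ and $s_j/\nu\asymp\nu^{j-1}N^{1/2-j}$. Hence $s_2\ll\nu$ exactly when $\nu\ll N^{3/2}$, and $s_3\ll\nu$ exactly when $\nu\ll N^{5/4}$. The positive claims follow from Theorem 1, the delta method and $s_1\ll s_2$.

For the negative claims, fix any $c>1$. In case 1), let $\Theta'$ have $\lfloor\nu/c\rfloor$ sinusoids of power $c$ and the same $\sigma$. Then $P_1'-P_1=O(1)$, so $d=O(\nu/s_2)+o(1)\to0$.

In case 2), take $\lfloor\nu/c^2\rfloor$ sinusoids of power $c$, and raise the noise level until $P_1'=P_1$. Then $P_2'-P_2=O(1)$, so $d=O(\nu/s_3)+o(1)\to0$. In both cases Theorem 2 gives $\mathrm{TV}\to0$, and $c$ is arbitrary.

For 3), take $\nu'=0$ and $\sigma'^2=\nu$. Then $d\sim\nu/s_2\to\beta/\sqrt{48}$. ∎

The variance in 1) is optimal. Indeed, compare $\nu$ equal sinusoids with $\lfloor\nu-\tau s_2\rfloor$ equal sinusoids of the same total power, for fixed $\tau>0$. Then $d\to\tau$, and thresholding $\hat\nu$ at the midpoint attains the minimum error probability $\Phi(-\tau/2)$.

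## V. Robustness of the Blind Approach

A spectrum that is not flat would bias the statistics (7). The bias can be removed without changing the order of the error.

Let $\omega_i$ have density $h_i/2\pi$, and let the noise be stationary Gaussian with spectral density $\sigma^2h_0$. The functions $h_0,h_1,\dots,h_\nu$ are unknown, nonnegative, even and $2\pi$-periodic. They have mean one and a common Lipschitz bound. The amplitude distribution may therefore vary with frequency.

Divide $[0,\pi]$ into $B=\lceil N^{1/3}\rceil$ equal bands. In each band compute (5) and (6), with the average over $\lambda$ restricted to that band. Average the resulting cumulants over the bands and divide by $\mu_j$. Call the result $\tilde P_j$.

**Theorem 4.** *In this model, $\tilde P_j-P_j=O_{\Pr}(\sqrt N(1+L)^j\ln^CN)$. For crowded sequences the logarithmic factor can be omitted.*

*Proof:* See Appendix B-C. ∎

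The impossibility results of this paper apply to the larger model as well, because it contains (2). They also hold if $1,\dots,N$ is replaced by any $N$ distinct integer instants; see the remark at the end of Appendix B-B. No sparse sampling pattern can therefore improve the thresholds.

## VI. Amplitudes Unevenness

### A. The best approximation factor

**Theorem 5.** *Fix $\mathfrak u>1$, $k\in\{1,2\}$ and $m\ge k$.*

*1) Let $Q>Q_{k,m}$. Algorithm (10) has $p_e(Q)\to0$ along every crowded sequence with $\nu\gg\sqrt N\,L^m$, and along every sequence with $\nu\ge N^{1/2+\epsilon}(1+L)^m$. The same holds in the model of Section V with $\tilde P_j$ in place of $\hat P_j$.*

*2) Let $\bar\nu\to\infty$ and $\sigma$ be sequences for which $L_0=(\bar\nu+\sigma^2)/N\ge N^\epsilon$ and $\bar\nu\ll\sqrt N\,L_0^{m+1}$. There are configurations $\Theta,\Theta'$ with $\nu\sim\bar\nu$, $\nu'\sim Q_{k,m}^2\bar\nu$ and $L\asymp L'\asymp L_0$ such that, for every $Q<Q_{k,m}$ and every algorithm,*
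$$p_e(Q)+p_e'(Q)\ge1-o(1).$$
*If $k=1$, both configurations have noise level $\sigma$.*

*3) For known noise level,*
$$Q_{1,m}=\frac{(\mathfrak u+1)^m+(\mathfrak u-1)^m}{(\mathfrak u+1)^m-(\mathfrak u-1)^m}.$$

*Proof:* Write $e=e_{k,m}$.

1) If the $\hat P_j$ in (10) are replaced by the $P_j$, the result is $(1-e^2)^{-1/2}\sum_i\sum_jc_jb_i^j$. By (9) this lies in $[\nu/Q_{k,m},\,Q_{k,m}\nu]$. By Theorems 1 and 4, the replacement changes (10) by $o_{\Pr}(\nu)$.

2) By the characterization of best uniform approximation [23, Ch. 3], there is a finitely supported signed measure $\alpha$ on $[1,U]$ of total variation one with
$$\int d\alpha=e,\qquad\int b^j\,d\alpha=0\quad(k\le j\le m).$$
Its negative and positive parts have masses $(1-e)/2$ and $(1+e)/2$. Multiply both parts by $2\bar\nu/(1-e)$ and round the weights to integers. Use them as the lists of powers of $\Theta$ and $\Theta'$, respectively.

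Give both configurations noise level $\sigma$. If $k=2$, then increase one noise variance by $O(\bar\nu)$ so that $P_1'=P_1$. In either case $P_j'-P_j=O(1)$ for $j\le m$, and $P_j'-P_j=O(\bar\nu)$ for $j>m$. Hence
$$d=O\big(N^{-1/2}+\bar\nu N^{-1/2}L_0^{-m-1}\big)\to0,$$
and Theorem 2 gives $\mathrm{TV}\to0$. For large $N$ the intervals $[\nu/Q,Q\nu]$ and $[\nu'/Q,Q\nu']$ are disjoint, which proves the claim.

3) Let $T_m$ be the Chebyshev polynomial and $\phi(b)=(U+1-2b)/(U-1)$. Among polynomials of degree at most $m$ equal to $1$ at $b=0$, the smallest uniform norm on $[1,U]$ is that of $T_m(\phi(b))/T_m(\phi(0))$ [23]. We have $\phi(0)=\cosh\gamma$ with $\gamma=\ln\frac{\mathfrak u+1}{\mathfrak u-1}$. Thus $e=1/\cosh m\gamma$ and $Q_{1,m}=\coth(m\gamma/2)$. ∎

If $\sigma^2=O(\nu)$, then $L\asymp\nu/N$, and Theorem 5 gives (1). It can also be read as a statement about sample size.

**Corollary 1.** *Fix $\mathfrak u>1$ and $C_0>U^2$. For $\bar\nu\ge N$, consider all configurations with $\bar\nu/C_0\le\nu\le C_0\bar\nu$ and $\sigma^2\le C_0\bar\nu$.*

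*1) Let $m>k$ and $Q_{k,m}<Q<Q_{k,m-1}$. Uniform convergence $p_e(Q)\to0$ is achievable if $N\gg\bar\nu^{\,1-1/(2m-1)}$, and impossible if $N\ll\bar\nu^{\,1-1/(2m-1)}$.*

*2) An algorithm with $\hat\nu/\nu\to1$ in probability, uniformly over this class, exists if and only if $\ln\bar\nu/\ln N\to1$.*

*Proof:* 1) The first condition is equivalent to $\bar\nu\gg\sqrt N(\bar\nu/N)^m$. Apply the first alternative of Theorem 5(1) when $L\ge N^{1/(4m)}$, and the second otherwise. Under the opposite condition, apply Theorem 5(2) with $m-1$ in place of $m$.

2) If $\bar\nu=N^{1+o(1)}$, Theorem 5(1) applies for every $m$, and we let $m$ grow sufficiently slowly. Otherwise $\bar\nu\ge N^{1+\epsilon}$ along a subsequence. There Theorem 5(2) applies for a large fixed $m$, and $Q_{k,m}>1$. ∎

### B. Unknown amplitude scale

For known $\sigma$ and even $m$, it suffices to know $\mathfrak u$ rather than the amplitude range. Put
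$$\Pi(b)=1-T_{m/2}^2(\phi(b))/T_{m/2}^2(\phi(0)).$$
Then $\Pi(0)=0$, $\Pi\le1$ on $\mathbb R$, and $\Pi\ge Q_{1,m}^{-2}$ on $[1,U]$. Hence $F(r)=\sum_i\Pi(b_i/r)$ satisfies $F(r)\le\nu$ for all $r>0$, and $F(1)\ge\nu/Q_{1,m}^2$.

The function $F$ is a linear combination of $P_1-\sigma^2,P_2,\dots,P_m$. Let $\hat F$ be its plug-in estimate, and put $\hat r=\hat P_2/(\hat P_1-\sigma^2)$. Under the conditions of Theorem 5(1), with probability tending to one, the interval $[\hat r/(2U),2\hat r]$ contains $1$ and lies in a fixed compact subset of $(0,\infty)$. On that subset $\hat F-F=o_{\Pr}(\nu)$ uniformly. Therefore
$$\hat\nu=Q_{1,m}\max_{\hat r/(2U)\le r\le2\hat r}\hat F(r)$$
has the guarantee of Theorem 5(1), and it does not depend on the unit of power.

## VII. Numerical Illustration

The table evaluates the optimal factor (1). These are asymptotic values, not simulation results.

| Number of sinusoids | $m$ | $\mathfrak u=2$ | $\mathfrak u=10$ |
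|---|---|---|---|
| $N^{3/2}\ll\nu$ | 1 | 2 | 10 |
| $N^{5/4}\ll\nu\ll N^{3/2}$ | 2 | 1.25 | 5.05 |
| $N^{7/6}\ll\nu\ll N^{5/4}$ | 3 | 1.077 | 3.42 |
| $N^{9/8}\ll\nu\ll N^{7/6}$ | 4 | 1.025 | 2.62 |

For equal amplitudes without noise, Theorem 3 gives the asymptotic relative standard deviation $\sqrt{48}\,\nu/N^{3/2}$. This is about 7% for ten million sinusoids and one million samples. The constants in (11) grow rapidly with $j$, so the later rows of the table require very long records.

## VIII. Conclusions

Sinusoids with random frequencies and phases can be counted approximately well beyond the point where they can be fitted. In a crowded spectrum, the record reveals finitely many power sums of the amplitudes, and these determine both the minimum error probability and the best approximation factor. Blind periodogram cumulants attain both limits. We have not determined the optimal convergence rate for bounded $L$, or the optimal factor for odd $m$ when only the unevenness is known.

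## Appendix A. Preliminary Results

Let $\mathcal F$ be the class of smooth functions on $\mathbb R^N$ that are bounded together with each of their derivatives. Tensor norms are Euclidean, and the norm of $\Gamma-VI$ below is the operator norm.

### A. Integration by parts in the phases

**Lemma 1.** *For a crowded sequence there are a random variable $\chi\in[0,1]$ and a random vector $\rho$ such that, for all $f\in\mathcal F$ and every fixed $A$,*

$$\mathrm E[\chi\nabla f(x)]=\mathrm E[\rho f(x)],\qquad\mathrm E\rho\rho^T\preceq\frac{1+o(1)}{V}I,\qquad\Pr(\chi\ne1)=O(V^{-A}).\tag{13}$$

*Proof:* Write $\partial_i=\partial/\partial\varphi_i$ and $w_i=\partial_iy_i$. Then $\partial_iw_i=-y_i$, and $w_i$ has the same law as $y_i$. The matrices
$$\Gamma=\sigma^2I+\sum_ib_iw_iw_i^T,\qquad\Gamma'=\sigma^2I+\sum_ib_iy_iy_i^T$$
both have mean $VI$. Put $\delta=L^{-1/4}$ and
$$\Delta=\frac{\max(\|\Gamma-VI\|,\|\Gamma'-VI\|)}{\delta V},\qquad\chi=\min\big(1,(2-\Delta)_+\big).$$

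We use the matrix Bernstein inequality [24, Theorem 1.4]. For independent centered symmetric $N\times N$ matrices $X_i$ with $\|X_i\|\le R$ and $\|\sum\mathrm EX_i^2\|\le v$, it states that
$$\Pr\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
With $R=2UN$ and $v=2UNV$ we get $\Pr(\chi\ne1)\le4Ne^{-c\sqrt L}$. This is $O(V^{-A})$, since $N\le V\le L^{1+1/\epsilon}$.

Fix $u\in\mathbb R^N$. On $\{\chi>0\}$ put $g=\Gamma^{-1}u$, and define $\xi_i=\chi\sqrt{b_i}\langle w_i,g\rangle$, extended by zero. The field $\xi$ is Lipschitz in the phases, and
$$\sum_i\xi_i\,\partial_ix+\chi\sigma^2g=\chi\Gamma g=\chi u.$$
Integration by parts in the phases and in the Gaussian noise gives the first identity of (13), with
$$\langle\rho,u\rangle=-\sum_i\partial_i\xi_i+\chi\sigma\langle n,g\rangle.$$

The two terms are orthogonal, because $n$ is independent of the other variables. Fourier expansion in the phases and the Cauchy–Schwarz inequality give $\mathrm E(\sum_i\partial_i\xi_i)^2\le\mathrm E\sum_{i,l}(\partial_l\xi_i)^2$. Moreover,
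$$\partial_l\xi_i=-\delta_{il}\,\chi\sqrt{b_i}\langle y_i,g\rangle-\chi\sqrt{b_i}\langle w_i,\Gamma^{-1}(\partial_l\Gamma)g\rangle+(\partial_l\chi)\sqrt{b_i}\langle w_i,g\rangle.$$
We bound the sums of squares of the three terms, using that the eigenvalues of $\Gamma$ and $\Gamma'$ lie within $2\delta V$ of $V$ on $\{\chi>0\}$.

- The first term, together with the noise contribution $\chi^2\sigma^2\|g\|^2$, gives $\chi^2g^T\Gamma'g\le(1+O(\delta))\|u\|^2/V$.
- Since $\partial_l\Gamma=-b_l(y_lw_l^T+w_ly_l^T)$, the second gives at most
$$\|\Gamma^{-1}\|\sum_l\|(\partial_l\Gamma)g\|^2\le4UN\|\Gamma^{-1}\|\,g^T(\Gamma+\Gamma')g\le\frac{C\|u\|^2}{LV}.$$
- We have $|\partial_l\chi|\le4UN/(\delta V)\le1$ for large $N$, and $\partial_l\chi=0$ almost everywhere on $\{\chi=1\}$. As $\nu\le V$, the third has expectation at most $C\|u\|^2\Pr(\chi\ne1)$.

Minkowski's inequality completes the proof. ∎

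### B. Derivatives of higher order

In a *Poisson configuration*, the powers form a Poisson process with finite intensity measure $\Lambda$ on $[1,U]$. For it we set $V=\sigma^2+\int b\,d\Lambda$ and $L=V/N$.

**Lemma 2.** *Let $x$ come from a crowded sequence of ordinary or Poisson configurations. Let $X=x+G$, where $G\sim\mathcal N(0,I)$ is independent of $x$. For fixed $r_0$, uniformly over $f\in\mathcal F$ and symmetric tensors $\mathbf S_r$ of order $r$,*

$$\Big|\sum_{r=1}^{r_0}\mathrm E\langle\mathbf S_r,\nabla^rf(X)\rangle\Big|\le(1+o(1))\Big(\sum_{r=1}^{r_0}\frac{r!\,\|\mathbf S_r\|^2}{V^r}\Big)^{1/2}\big(\mathrm Ef(X)^2\big)^{1/2}.\tag{14}$$

*Proof:* Fix $R\ge r_0$ and split $x$ into $R$ independent parts $x_l$, sharing the noise equally. For an ordinary configuration, assign each sinusoid in turn to the currently weakest part. Each part then has power $V/R+O(1)$. Let $\chi_l,\rho_l$ be given by Lemma 1.

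For a Poisson configuration, give each part intensity $\Lambda/R$. By Bernstein's inequality, its realized power is within $V^{3/4}$ of $V/R$ except with probability $O(V^{-A})$. Apply Lemma 1 conditionally on the powers, and set $\chi_l=0$, $\rho_l=0$ on the exceptional event.

Write $G=R^{-1/2}\sum_lG_l$ with independent standard Gaussian $G_l$, and put
$$X_l=x_l+R^{-1/2}G_l,\qquad\zeta_l=\rho_l+(1-\chi_l)\sqrt R\,G_l.$$
Then $\mathrm E\nabla f(X_l)=\mathrm E[\zeta_lf(X_l)]$. Taking $f=1$ shows $\mathrm E\zeta_l=0$. Also, $\mathrm E\zeta_l\zeta_l^T\preceq(1+o(1))(R/V)I$.

For $S=\{l_1,\dots,l_r\}\subset\{1,\dots,R\}$, put $W_S=\langle\mathbf S_r,\zeta_{l_1}\otimes\dots\otimes\zeta_{l_r}\rangle$. Integrating by parts once in each of these $r$ independent parts gives
$$\mathrm E\langle\mathbf S_r,\nabla^rf(X)\rangle=\mathrm E[W_Sf(X)].$$
The variables $W_S$ are orthogonal for distinct $S$, and $\mathrm EW_S^2\le(1+o(1))(R/V)^r\|\mathbf S_r\|^2$. Average over all $S$ of size $r$, sum over $r$, and apply Cauchy–Schwarz. This gives (14) with $R^r/\binom Rr$ in place of $r!$. Since $R$ can be arbitrarily large, (14) follows. ∎

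## Appendix B. Proofs

### A. Proof of Theorem 1

Put $\ell=\ln N$. Let $y$ and $z$ be independent random unit sinusoids with parameters $(\lambda,\psi)$ and $(\omega,\varphi)$. Then

$$\varrho:=\frac{\langle y,z\rangle}N=\mathrm{Re}\,e^{-\mathrm i\varphi}(A_-+A_+),\qquad A_\mp=e^{\pm\mathrm i\psi}D(\omega\mp\lambda).\tag{15}$$

The average of $\varrho^{2j}$ over $\varphi$ is $4^{-j}\binom{2j}j|A_-+A_+|^{2j}$. Since $|A_\pm|\le1$, the last power differs from $|A_-|^{2j}+|A_+|^{2j}$ by at most $4^j|A_-A_+|$. The angles $\omega\mp\lambda$ are independent and uniform, and $\int|D|=O(\ell/N)$. Hence

$$\mathrm E_y\big|\mathrm E_z\varrho^{2j}-\mu_j\big|=O(\ell^2/N^2).\tag{16}$$

Also, $\mathrm E_z\varrho^{2j}\le C/N$ and $\mathrm E_z|\varrho|\le C\ell/N$ for every $y$, and $\mathrm E\big|\|y\|^2/N-1\big|=O(\ell/N)$.

Normalize by $\bar L=\max(1,L)$:
$$Y(y)=\frac{\langle y,x\rangle}{N\sqrt{\bar L}},\qquad\hat m_j=\frac{\hat M_j}{\bar L^j},\qquad\hat\kappa_j=\frac{\hat K_j}{\bar L^j},\qquad\kappa_j=\frac{P_j\mu_j}{\bar L^j}.$$
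Let $\mathcal K$ be the polynomial map from the first $J$ even moments to the first $J$ even cumulants. It has a polynomial inverse, and $\hat\kappa=\mathcal K(\hat m)$.

For fixed $y^1,y^2,\dots$, the odd joint cumulants of the $Y(y^l)$ vanish. Their covariance is $(L/\bar L)\langle y^1,y^2\rangle/N$. A joint cumulant of order $2j\ge4$ equals $P_j\bar L^{-j}$ times the joint cumulant, over $z$, of the variables $\langle y^l,z\rangle/N$. For such $j$ we have $P_j\bar L^{-j}\le CN/\bar L$.

*Bias.* Let $\kappa_j(y)$ be the cumulant of order $2j$ of $Y(y)$ for fixed $y$. The cumulant of $\varrho$ over $z$ differs from its moment of the same order by $O(N^{-2})$. Thus $\kappa_j(y)$ is bounded, and (16) gives $\mathrm E_y|\kappa_j(y)-\kappa_j|=O(\ell^2/N)$. Consequently,

$$\mathrm E\hat m=\mathrm E_y\mathcal K^{-1}(\kappa(y))=\mathcal K^{-1}(\kappa)+O(\ell^2/N).\tag{17}$$

*Fluctuations.* The joint cumulant of $\hat m_{j_1},\dots,\hat m_{j_q}$ is the average, over independent $y^1,\dots,y^q$, of the joint cumulant of the powers $Y(y^l)^{2j_l}$. Arrange their factors in $q$ rows. By the Leonov–Shiryaev formula [25, Theorem 2.3.2], this cumulant is a sum over the partitions of the factors that connect all rows. Each term is the product of the joint cumulants of the blocks.

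Fold all frequencies into $[0,\pi]$. By (15), $|\varrho|\le Cg(\lambda-\omega)$, where $g(s)=1/(1+N|s|)$. Note that $g\le1$ and $\int_0^\pi g(\lambda-\omega)\,d\omega\le C\ell/N$.

Consider a partition with $r$ blocks of size at least four. Expand each of their cumulants over $z$ into products of moments, and suppose a resulting term has $w$ moment factors in total. Form a graph with one vertex for each row and one for each moment factor. Join each moment factor to the rows occurring in it, and represent each block of size two by an edge between its rows. The term is at most $C(N/\bar L)^r$ times the integral, over one frequency per vertex, of the product of $g$ over the edges.

Identifying the vertices that come from the same large block makes the graph connected. It therefore has at most $1+w-r$ components, and a spanning forest has at least $q-1+r$ edges. Discard the other edges and integrate from the leaves. The partition contributes at most

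$$C(\ell/N)^{q-1}(\ell/\bar L)^r.\tag{18}$$

Taking $q=2$ and using (17) gives $\hat\kappa-\kappa=O_{\Pr}(\ell^C/\sqrt N)$. Multiplication by $\bar L^j/\mu_j$ proves part 1).

Now let $L\ge N^\epsilon$. By (18), all cumulants of $\sqrt N\hat m$ of order $q\ge3$ tend to zero. So do the terms with $r\ge1$ in its covariance. The remaining terms give the covariance that would be obtained for $x\sim\mathcal N(0,VI)$.

Let $He_r$ be the monic Hermite polynomials. For Gaussian $x$, the covariance of $He_{2j}(Y(y))$ and $He_{2l}(Y(z))$ is a polynomial in $v=\|y\|^2/N$, $v'=\|z\|^2/N$ and $\varrho$. It vanishes at $\varrho=0$ and equals $\delta_{jl}(2j)!\varrho^{2j}$ at $v=v'=1$. It therefore differs from the latter expression by at most $C|\varrho|(|v-1|+|v'-1|)$, which has mean $O(\ell^2/N^2)$.

Put $H_j=\mathrm E_yHe_{2j}(Y(y))$. These variables are an invertible affine transform of $\hat m$. By (16) and the method of cumulants, the variables $(H_j-\mathrm EH_j)/\sqrt{(2j)!\mu_j}$ converge jointly to independent standard normals.

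Finally, $\kappa\to(1,0,\dots,0)$. At the standard normal law, the differential of $\ln\mathrm Ee^{\theta Y}$ is integration against $e^{\theta Y-\theta^2/2}=\sum_rHe_r(Y)\theta^r/r!$. Together with (17), this gives $\hat\kappa_j-\kappa_j=H_j-\mathrm EH_j+o_{\Pr}(N^{-1/2})$, which proves part 2). ∎

### B. Proof of Theorem 2

Since $d$ is bounded, $V'/V\to1$. If $d_0>0$, define
$$\mathcal T=\frac1d\sum_{j\le J}\frac{(P_j'-P_j)(\hat P_j-P_j)}{s_j^2}.$$
By Theorem 1, $\mathcal T$ tends in law to $\mathcal N(0,1)$ under $\Theta$ and to $\mathcal N(d_0,1)$ under $\Theta'$. The stated algorithm compares $\mathcal T$ with $d/2$, so its error probability tends to $\Phi(-d_0/2)$. It remains to prove $\limsup\mathrm{TV}\le2\Phi(d_0/2)-1$, including when $d_0=0$.

*Step 1: reduction to Poisson configurations.* For $f\in\mathcal F$ with $|f|\le1$, Lemma 1 gives
$$\big|\mathrm E\chi\big(f(x+u)-f(x)\big)\big|=\Big|\int_0^1\mathrm E\big[\langle\rho,u\rangle f(x+tu)\big]dt\Big|\le\frac{2\|u\|}{\sqrt V}.$$
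Averaging over $u=G$ shows that $x$ and $X=x+G$ are within $O(L^{-1/2})$ in total variation.

Put $\mathbf Y_j=\mathrm Ey^{\otimes2j}$. Then $\mathbf Y_1=I$, and (16) gives $\|\mathbf Y_j\|^2\sim N^{2j}\mu_j$. For any $X$ as in Lemma 2, an independent $y$, and $0\le b\le U$, Taylor's formula yields

$$\mathrm Ef(X+\sqrt b\,y)-\mathrm Ef(X)=\sum_{j=1}^J\frac{b^j}{(2j)!}\mathrm E\langle\mathbf Y_j,\nabla^{2j}f(X)\rangle+O(L^{-J-1})\|f\|_\infty.\tag{19}$$

The odd terms vanish by symmetry. To bound the remainder, fix $y$ and apply Lemma 2 to translates of $f$ with the tensor $y^{\otimes(2J+2)}$, whose norm is at most $(2N)^{J+1}$.

By (19) and Lemma 2, changing one power from $b$ to $b'$ changes the law of $X$ in total variation by
$$O\big(|b-b'|N^{-1/2}L^{-1}+L^{-J-1}\big).$$
Here power zero stands for an absent sinusoid.

Let $(b_i^*)$ be a Poisson process with intensity $\Lambda=\sum_i\delta_{b_i}$. Sort both lists in decreasing order and pad them with zeros. Then
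$$\mathrm E\sum_i|b_i-b_i^*|=\int_0^U\mathrm E\big|\#\{b_i>t\}-\#\{b_i^*>t\}\big|\,dt\le U\sqrt V.$$
With probability tending to one, the sum is at most $\sqrt V L^{1/4}=o(V)$. On this event, change the powers one at a time. There are $O(V)$ changes, and every intermediate configuration has power $(1+o(1))V$. The total change in law is $O(L^{-1/4}+NL^{-J})=o(1)$. We may therefore replace both configurations by their Poisson versions, with $G$ added.

*Step 2: interpolation.* For $0\le\tau\le1$, let $X_\tau$ correspond to intensity $(1-\tau)\Lambda+\tau\Lambda'$ and noise variance $(1-\tau)\sigma^2+\tau\sigma'^2$, with $G$ added. Differentiating the Poisson and Gaussian laws gives
$$\frac d{d\tau}\mathrm Ef(X_\tau)=\int\mathrm E\big[f(X_\tau+\sqrt b\,y)-f(X_\tau)\big](\Lambda'-\Lambda)(db)+\frac{\sigma'^2-\sigma^2}2\,\mathrm E\langle I,\nabla^2f(X_\tau)\rangle.$$
By (19), the right side equals
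$$\sum_{j\le J}\frac{P_j'-P_j}{(2j)!}\mathrm E\langle\mathbf Y_j,\nabla^{2j}f(X_\tau)\rangle+O(NL^{-J})\|f\|_\infty.$$
Apply Lemma 2 to the whole sum. By (11) and (12), uniformly in $\tau$ and $f$,

$$\Big|\frac d{d\tau}\mathrm Ef(X_\tau)\Big|\le(d_0+o(1))\big(\mathrm Ef(X_\tau)^2\big)^{1/2}+o(1)\|f\|_\infty.\tag{20}$$

Each $X_\tau$ has a density, so the integrated form of (20) extends by mollification to all bounded measurable $f$. If $d_0=0$, this proves $\mathrm{TV}\to0$.

*Step 3: the exact constant.* Let $d_0>0$. The realized power sums of $X_\tau$ are $P_j+\tau(P_j'-P_j)+O_{\Pr}(\sqrt V)$, and $\sqrt V\ll s_j$. Theorem 1, applied conditionally on the powers, shows that $\mathcal T(X_\tau)\Rightarrow\mathcal N(\tau d_0,1)$.

Fix $\eta>0$. Partition $\mathbb R$ into finitely many intervals $I_l$, and put $\pi_l(\tau)=\Pr(\mathcal N(\tau d_0,1)\in I_l)$. A dot denotes $d/d\tau$. The ratio $\dot\pi_l/\pi_l$ is the conditional mean on $I_l$ of the Gaussian score, whose variance is $d_0^2$. We can therefore choose the partition so that
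$$\sum_l\dot\pi_l^2/\pi_l\ge d_0^2-\eta^2\qquad(0\le\tau\le1).$$

Let $A_N\subset\mathbb R^N$ be any Borel sets. By (20), the functions $\tau\mapsto\Pr(\mathcal T(X_\tau)\in I_l,\ X_\tau\in A_N)$ are uniformly Lipschitz. Every subsequence has a further subsequence along which they converge uniformly. Write the limits as $\pi_l(\tau)\theta_l(\tau)$, where $\theta_l$ is Lipschitz with values in $[0,1]$.

The integrated form of (20) passes to the limit for functions that are constant on the cells determined by the $I_l$ and $A_N$. Fix a $\tau$ at which all $\theta_l$ are differentiable. Use the function that equals $\dot\pi_l/\pi_l+\dot\theta_l(\mathbf 1_{A_N}-\theta_l)$ on $\{\mathcal T\in I_l\}$, with coefficients frozen at $\tau$. The derivative of its limiting mean is
$$\mathcal I=\sum_l\dot\pi_l^2/\pi_l+\sum_l\pi_l\dot\theta_l^2,$$
and its limiting second moment is at most $\mathcal I$. Hence $\mathcal I\le d_0\sqrt{\mathcal I}$, and so $\sum_l\pi_l\dot\theta_l^2\le\eta^2$.

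Grouping outcomes decreases the chi-square divergence, so $\sum_l\pi_l(1)^2/\pi_l(\tau)\le e^{d_0^2}$. By Cauchy–Schwarz,
$$\sum_l\pi_l(1)\,|\theta_l(1)-\theta_l(0)|\le e^{d_0^2/2}\eta.$$
The limit of $\Pr(X_1\in A_N)-\Pr(X_0\in A_N)$ is therefore at most
$$\sum_l\theta_l(0)\big(\pi_l(1)-\pi_l(0)\big)+e^{d_0^2/2}\eta\le2\Phi(d_0/2)-1+e^{d_0^2/2}\eta.$$
Let $\eta\to0$. ∎

*Remark.* For any $N$ distinct integer sampling instants, we still have $\mathrm Eyy^T=I$ and $\|y\|^2\le2N$. Hence $\|\mathbf Y_j\|^2\le(2N)^{2j-2}N=O(N^{2j}\mu_j)$. Appendix A and Steps 1 and 2 then show that $d\to0$ implies $\mathrm{TV}\to0$. This is the only case used in the impossibility results.

### C. Proof of Theorem 4

We keep the notation of Appendix B-A, with $\lambda\in[0,\pi]$. Let $\hat m^{(l)}$ be the normalized moments in band $l$. It suffices to bound $B^{-1}\sum_l\mathcal K(\hat m^{(l)})-\kappa$.

*Bias.* Put
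$$\bar\kappa_j(\lambda)=\mu_j\bar L^{-j}\Big(\sum_ib_i^jh_i(\lambda)+\sigma^2h_0(\lambda)\mathbf 1_{j=1}\Big).$$
These functions are uniformly bounded and Lipschitz, and they have means $\kappa_j$. Insert the weight $h_i(\omega)$ in the derivation of (16). Since $\int_{-\pi}^\pi|\theta||D(\theta)|^2d\theta=O(\ell/N^2)$, we obtain $\mathrm E_y|\kappa_j(y)-\bar\kappa_j(\lambda)|=O(\ell^2/N)$.

In each band, expand $\mathcal K^{-1}$ about the band mean of $\bar\kappa$. The linear term averages to zero, and the remainder is $O(B^{-2})$. Therefore
$$B^{-1}\sum_l\mathcal K(\mathrm E\hat m^{(l)})=\kappa+O(B^{-2}+\ell^2/N)=\kappa+O(N^{-2/3}).$$

*Fluctuations.* The densities are bounded, so the large blocks in (18) obey the same bounds as before. A covariance is now at most
$$CN\int_0^\pi g(\lambda-\omega)g(\lambda'-\omega)\,d\omega\le C\ell\,g(\lambda-\lambda').$$
Thus (18) holds with an additional power of $\ell$. Confining all rows to one band costs a further factor of at most $B^{q-1}$, as is seen by rooting each tree at a row.

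The cumulants of $\hat m^{(l)}$ of order $q\ge2$ are consequently $O((B/N)^{q-1}\ell^C)$. Its centered $L^p$ norms are $O(\sqrt{B/N}\,\ell^C)$ for every fixed $p$. Expand $\mathcal K(\hat m^{(l)})$ about $\mathrm E\hat m^{(l)}$. The nonlinear terms have mean absolute value $O(N^{-2/3}\ell^C)$.

The band average of the linear terms is a finite sum of expressions $\mathrm E_y[c(\lambda)(Y(y)^{2j}-\mathrm EY(y)^{2j})]$ with bounded deterministic $c$. In the variance of such an expression, partitions with a large block contribute $O(\ell^C/(N\bar L))$. A partition into pairs has at least two pairs joining the two rows, by parity. Since $\mathrm{Cov}(x)\preceq CVI$, it contributes at most
$$C\,\mathrm E_{y,z}\,\mathrm{Cov}\big(Y(y),Y(z)\big)^2=\frac{C\,\mathrm{tr}\big(\mathrm{Cov}(x)^2\big)}{N^4\bar L^2}=O(1/N).$$

The total error is thus $O_{\Pr}(\ell^C/\sqrt N)$ in general, and $O_{\Pr}(1/\sqrt N)$ for crowded sequences. Multiply by $\bar L^j/\mu_j$. ∎
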